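\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\calK}{\mathcal{K}}
\newcommand{\calKL}{\mathcal{KL}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Integral ISS and Orlicz spaces: a short proof]{Integral input-to-state stability of linear systems and Orlicz spaces: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jacob, Nabiullin, Partington and Schwenninger proved that a linear system on a Banach space, with a possibly unbounded control operator, is integral input-to-state stable with respect to $L^\infty$ if and only if it is input-to-state stable with respect to some Orlicz space $E_\Phi$. They also showed that this is equivalent to exponential stability together with a bounded energy bounded state estimate for inputs in some $E_\Phi$. We give a short, self-contained proof of these equivalences. Each direction rests on one elementary inequality between functions of a real variable, and the Young function and all gains are given by formulas.
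\end{abstract}

\maketitle

\section{Introduction}

A stability estimate for a control system has to fix a way of measuring the input. Consider the linear system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
where $A$ generates a $C_0$-semigroup on a Banach space and $B$ may be unbounded, as happens in boundary control. In \emph{input-to-state stability} (ISS), which goes back to Sontag \cite{Son89}, the input is measured by a norm. In \emph{integral input-to-state stability} (iISS) \cite{Son98} it is measured by an energy of the form
\[
\int_0^t\mu(\|u(s)\|_U)\,ds,
\]
where the increasing function $\mu$ need be neither convex nor homogeneous.

The two points of view were linked by Jacob, Nabiullin, Partington and Schwenninger \cite[Thm.~3.1]{JNPS}: system \eqref{eq:sys} is iISS for bounded inputs exactly when it is ISS for the norm of some Orlicz space $E_\Phi$. This theorem has become a standard tool. It is applied to bilinear systems in \cite{HJS}, and it supplies the last step in the recent proof by Arora, Preu{\ss}ler and Schwenninger \cite{APS} that ISS and iISS with respect to $L^\infty$ coincide for \eqref{eq:sys}.

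In \cite{JNPS}, the passage from Orlicz ISS to iISS starts from a gain defined as a supremum over inputs. Its continuity at zero is deduced from a theorem of Krasnosel'ski\u{\i} and Ruticki\u{\i} on mean and norm convergence \cite{KR}, and a lemma of Clarke, Ledyaev and Stern \cite{CLS} then provides a continuous majorant. The converse combines a concave--convex factorization due to Praly and Wang \cite{PW} with Jensen's inequality and the closed graph theorem. Nabiullin and Schwenninger \cite{NS} adapted this scheme to strongly stable semigroups, using a convergence lemma of Morse and Transue in place of the theorem from \cite{KR}. These are the only arguments known to us.

The purpose of this note is to prove the full theorem without any of these tools. We use two inequalities instead. For a given Young function $\Phi$,
\begin{equation}\label{eq:product}
\Phi(rs)\le\sigma(r)\sigma(s),\qquad\text{where}\quad \sigma(s)=s+\frac{\Phi(s^2)}{s}.
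\end{equation}
Integrating this bounds the Orlicz norm by a function of an energy. For a given energy density $\mu$,
\begin{equation}\label{eq:majorant}
\mu(s)\le\mu(1)+\Phi(s),\qquad\text{where}\quad \Phi(s)=s^2+\int_0^{2s}\mu(r)\,dr.
\end{equation}
Integrating this bounds the energy on the unit ball of the Orlicz space over $(0,1)$. The additive constant is harmless, because a linear map that is bounded on a ball is continuous. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.6cm}||p{5.2cm}|p{3.5cm}}
 & Proof in \cite{JNPS} & Present proof\\
\hline\hline
Orlicz ISS to iISS & supremum gain, mean convergence theorem, majorization lemma & integrate \eqref{eq:product}\\
\hline
iISS to Orlicz ISS & concave--convex factorization, Jensen, closed graph theorem & integrate \eqref{eq:majorant}\\
\hline
Splitting of $(0,t)$ & in both directions & once\\
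\hline
Gains & shown to exist & explicit\\
\hline
\end{tabular}
\medskip
\caption{Ingredients of the two proofs. Both extend from bounded inputs by density.}
\label{tab}
\end{table}

Several ideas below are borrowed. That an increasing function of a product can be bounded by a product of increasing functions is an observation of Sontag \cite{Son98}, see also \cite{Kel}. Inequality \eqref{eq:product} is an explicit instance for convex functions. The function $\Phi(s^2)$ occurs in both \cite{JNPS} and \cite{NS}. The closest earlier statement is \cite[Lem.~3.1]{NS}, which constructs a Young function $\Phi_1$ such that $\Phi(r\,\cdot)/\Phi_1$ is bounded for each $r>0$. Normalization to the unit ball is used in \cite[Thm.~3.5]{NS} when $\mu$ is itself a Young function. The splitting of the time interval and the density argument are standard and also appear in \cite{JNPS}. What we add is the direct use of \eqref{eq:product} and \eqref{eq:majorant}, which makes the other steps of the earlier proofs unnecessary.

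Section~\ref{sec:notions} fixes the setting and the stability notions. Section~\ref{sec:main} contains the theorem and its proof, together with a version for a fixed Young function. Section~\ref{sec:concl} comments on the scope of the method. The little that we need about Orlicz spaces is collected in the appendix.

\section{Stability notions for linear systems}\label{sec:notions}

\subsection{Setting and definitions}

Let $X$ and $U$ be Banach spaces and let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$. We write $X_{-1}$ for the extrapolation space, the completion of $X$ in the norm $\|(\lambda-A)^{-1}\cdot\|$ with some $\lambda\in\rho(A)$. The space $X$ embeds continuously in $X_{-1}$, and the semigroup extends to a $C_0$-semigroup $(T_{-1}(t))_{t\ge0}$ on $X_{-1}$. Given a bounded operator $B\colon U\to X_{-1}$, we denote \eqref{eq:sys} by $\Sigma(A,B)$. Its mild solution is
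\[
x(t)=T(t)x_0+\Gamma_tu,\qquad \Gamma_tu:=\int_0^tT_{-1}(t-s)Bu(s)\,ds,
\]
and $\Gamma_t$ is a bounded operator from $L^1(0,t;U)$ to $X_{-1}$. A norm without subscript is that of $X$, or the operator norm on $X$. The semigroup is \emph{exponentially stable} if, for some $M\ge1$ and $\omega>0$,
\begin{equation}\label{eq:exp}
\|T(t)\|\le M\e^{-\omega t},\qquad t\ge0.
\end{equation}

The class $\calK$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\calK_\infty$ of the unbounded ones among them. We write $\beta\in\calKL$ if $\beta(\cdot,t)\in\calK$ for all $t\ge0$ and, for all $s>0$, the function $\beta(s,\cdot)$ is continuous and decreases strictly to $0$. The following notions are those of \cite{JNPS}.

\begin{definition}\label{def}
Let $Z$ stand for $L^\infty$ or for an Orlicz space $E_\Phi$. In each item below we require, for all $t\ge0$, $x_0\in X$ and $u\in Z(0,t;U)$, that $x(t)\in X$ and that the stated estimate holds. The system $\Sigma(A,B)$ is
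\begin{enumerate}[label=(\alph*)]
\item \emph{$Z$-ISS} if, for some $\beta\in\calKL$ and $\gamma\in\calK_\infty$,
\[
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_{Z(0,t;U)});
\]
\item \emph{$Z$-iISS} if, for some $\beta\in\calKL$, $\theta\in\calK_\infty$ and $\mu\in\calK$,
\[
\|x(t)\|\le\beta(\|x_0\|,t)+\theta\Bigl(\int_0^t\mu(\|u(s)\|_U)\,ds\Bigr);
\]
\item \emph{$Z$-UBEBS} (uniformly bounded energy bounded state) if, for some $\alpha,\theta\in\calK_\infty$, $\mu\in\calK$ and $c>0$,
\[
\|x(t)\|\le\alpha(\|x_0\|)+\theta\Bigl(\int_0^t\mu(\|u(s)\|_U)\,ds\Bigr)+c.
\]
\end{enumerate}
As in \cite{JNPS}, the integral may be infinite for an unbounded input, and then $\theta(\infty):=\infty$.
\end{definition}

\subsection{Immediate relations}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $Z$-iISS implies $Z$-UBEBS and exponential stability.
\item $E_\Phi$-iISS implies $L^\infty$-iISS, and $E_\Phi$-UBEBS implies $L^\infty$-UBEBS.
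\end{enumerate}
\end{lemma}

\begin{proof}
(a) For UBEBS take $\alpha(s)=s+\beta(s,0)$ and $c=1$. The input $u=0$ gives $\|T(t)\|\le\beta(1,t)$. If $\tau>0$ is such that $\beta(1,\tau)\le\frac12$, the semigroup law yields $\|T(t)\|\le\beta(1,0)\,2^{-\lfloor t/\tau\rfloor}$.

(b) This holds because $L^\infty(0,t;U)\subset E_\Phi(0,t;U)$.
\end{proof}

\section{Integral ISS and Orlicz spaces}\label{sec:main}

The equivalence of the first three conditions in the next theorem is \cite[Thm.~3.1]{JNPS}. The fourth lets us treat (ii) and (iii) at the same time. For finite-dimensional nonlinear systems, a condition of this type goes back to \cite{ASW}.

\begin{theorem}\label{thm:main}
For a system $\Sigma(A,B)$ as in Section~\ref{sec:notions}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma(A,B)$ is $E_\Phi$-ISS for some Young function $\Phi$.
\item $\Sigma(A,B)$ is $L^\infty$-iISS.
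\item The semigroup is exponentially stable and $\Sigma(A,B)$ is $E_\Phi$-UBEBS for some Young function $\Phi$.
\item The semigroup is exponentially stable and $\Sigma(A,B)$ is $L^\infty$-UBEBS.
\end{enumerate}
\end{theorem}

The Young functions in (i) and (iii) can be taken to be the same. This is part of the following statement, which appears in \cite[Thm.~3.2]{JNPS} under the additional assumption that $\Phi$ satisfies the $\Delta_2$-condition. See Remark~\ref{rem:delta} for a comparison.

\begin{theorem}\label{thm:fixed}
For every Young function $\Phi$, the following are equivalent, in the sense of Definition~\ref{def}.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma(A,B)$ is $E_\Phi$-ISS.
\item $\Sigma(A,B)$ is $E_\Phi$-iISS.
\item The semigroup is exponentially stable and $\Sigma(A,B)$ is $E_\Phi$-UBEBS.
\end{enumerate}
\end{theorem}

We prove both theorems after two lemmas. The first does not involve the system.

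\begin{lemma}\label{lem:norm}
Let $\Phi$ be a Young function. Put $\sigma(0)=\vartheta(0)=0$ and
\[
\sigma(s)=s+\frac{\Phi(s^2)}{s},\qquad \vartheta(a)=\frac1{\sigma^{-1}(1/a)},\qquad s,a>0.
\]
Then $\sigma,\vartheta\in\calK_\infty$ and, for all $t>0$ and $u\in E_\Phi(0,t;U)$,
\[
\|u\|_\Phi\le\vartheta\Bigl(\int_0^t\sigma(\|u(s)\|_U)\,ds\Bigr).
\]
\end{lemma}

\begin{proof}
By convexity, see \eqref{eq:convex}, the quotient $\Phi(s^2)/s^2$ is nondecreasing. Hence $\sigma(s)=s\,(1+\Phi(s^2)/s^2)$ belongs to $\calK_\infty$, and then so does $\vartheta$. For $0<r\le s$, convexity also gives
\[
\Phi(rs)=\Phi\Bigl(\frac rs\,s^2\Bigr)\le r\,\frac{\Phi(s^2)}s\le\sigma(r)\sigma(s).
\]
By symmetry, \eqref{eq:product} holds for all $r,s\ge0$. Let $a=\int_0^t\sigma(\|u(s)\|_U)\,ds$. The claim is trivial if $a=0$ or $a=\infty$. Otherwise $k=\vartheta(a)$ satisfies $\sigma(1/k)=1/a$, so that
\[
\int_0^t\Phi\Bigl(\frac{\|u(s)\|_U}k\Bigr)\,ds\le\sigma(1/k)\,a=1.
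\]
Thus $\|u\|_\Phi\le k$.
\end{proof}

The second lemma says that it is enough to test bounded inputs in the unit ball over $(0,1)$.

\begin{lemma}\label{lem:ball}
Assume \eqref{eq:exp}. Let $\Phi$ be a Young function and $K>0$, and suppose that for $v\in L^\infty(0,1;U)$,
\begin{equation}\label{eq:ball}
\int_0^1\Phi(\|v(s)\|_U)\,ds\le1\quad\Longrightarrow\quad \Gamma_1v\in X\ \text{ and }\ \|\Gamma_1v\|\le K.
\end{equation}
Then $\Sigma(A,B)$ is $E_\Phi$-ISS with $\beta(s,t)=M\e^{-\omega t}s$ and $\gamma(s)=Cs$, where $C=KM/(1-\e^{-\omega})$.
\end{lemma}

\begin{proof}
Let $t>0$, $u\in L^\infty(0,t;U)$ and $k>\|u\|_\Phi$, so that $\int_0^t\Phi(\|u(s)\|_U/k)\,ds\le1$. Extend $u$ by zero to negative times. For integers $0\le j<t$, the functions
\[
v_j(s)=k^{-1}u(t-j-1+s),\qquad 0<s<1,
\]
satisfy the premise of \eqref{eq:ball}. Splitting the integral $\Gamma_tu$ at the points $t-j$ gives
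\[
\Gamma_tu=k\sum_{0\le j<t}T(j)\Gamma_1v_j\in X,\qquad \|\Gamma_tu\|\le kK\sum_{j\ge0}M\e^{-\omega j}=Ck.
\]
Hence $\|\Gamma_tu\|\le C\|u\|_\Phi$ for all bounded $u$. By density, $\Gamma_t|_{L^\infty}$ extends to an operator $E_\Phi(0,t;U)\to X$ of norm at most $C$. This extension is $\Gamma_t$ itself: both maps are continuous from $E_\Phi(0,t;U)$ to $X_{-1}$, the latter by \eqref{eq:embed}, and they agree on a dense subspace. Therefore $x(t)\in X$ and $\|x(t)\|\le M\e^{-\omega t}\|x_0\|+C\|u\|_\Phi$ for all $u\in E_\Phi(0,t;U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (ii), (iii): Inserting Lemma~\ref{lem:norm} into the $E_\Phi$-ISS estimate gives
\begin{equation}\label{eq:iiss}
\|x(t)\|\le\beta(\|x_0\|,t)+(\gamma\circ\vartheta)\Bigl(\int_0^t\sigma(\|u(s)\|_U)\,ds\Bigr),\qquad u\in E_\Phi(0,t;U).
\end{equation}
So the system is $E_\Phi$-iISS, and Lemma~\ref{lem:basic} yields (ii) and (iii).

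(ii) $\Rightarrow$ (iv) and (iii) $\Rightarrow$ (iv): These are parts (a) and (b) of Lemma~\ref{lem:basic}.

(iv) $\Rightarrow$ (i): Take $\theta$, $\mu$ and $c$ from the UBEBS estimate. Then
\[
\Phi(s)=s^2+\int_0^{2s}\mu(r)\,dr
\]
is a Young function, with derivative $2s+2\mu(2s)$. For $s\ge1$ we have $\Phi(s)\ge\int_s^{2s}\mu(r)\,dr\ge\mu(s)$, so $\mu\le\mu(1)+\Phi$ on $[0,\infty)$. If $v\in L^\infty(0,1;U)$ and $\int_0^1\Phi(\|v(s)\|_U)\,ds\le1$, then UBEBS with $x_0=0$ and $t=1$ shows that $\Gamma_1v\in X$ and
\[
\|\Gamma_1v\|\le\theta\Bigl(\int_0^1\mu(\|v(s)\|_U)\,ds\Bigr)+c\le\theta(\mu(1)+1)+c=:K.
\]
Now Lemma~\ref{lem:ball} gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The implication (i) $\Rightarrow$ (ii) is \eqref{eq:iiss}, and (ii) $\Rightarrow$ (iii) is Lemma~\ref{lem:basic}(a). Under (iii), $\Gamma_1$ maps the Banach space $E_\Phi(0,1;U)$ into $X$, and it is continuous as a map into $X_{-1}$. By the closed graph theorem it is bounded as a map into $X$. Thus \eqref{eq:ball} holds for some $K$, and Lemma~\ref{lem:ball} gives (i).
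\end{proof}

\begin{rem}\label{rem:delta}
The energy density in \eqref{eq:iiss} is $\sigma$, and its integral can be infinite for an unbounded $u\in E_\Phi(0,t;U)$. Under the $\Delta_2$-condition, the proof of \cite[Thm.~3.2]{JNPS} produces an estimate with the density $\Phi$ itself. Theorem~\ref{thm:fixed} contains the statement of that result, but not this extra information. The issue does not arise for $L^\infty$-iISS, since bounded inputs have finite energy on bounded intervals.
\end{rem}

\section{Conclusions}\label{sec:concl}

The Orlicz characterization of iISS reduces to the scalar inequalities \eqref{eq:product} and \eqref{eq:majorant}, a geometric series and extension by density. The proof is also quantitative. An $E_\Phi$-ISS gain $\gamma$ yields the iISS gains $\gamma\circ\vartheta$ and $\sigma$. Conversely, iISS gains $\theta$ and $\mu$ yield, for the Young function in \eqref{eq:majorant},
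\[
\|x(t)\|\le M\e^{-\omega t}\|x_0\|+\frac{M\,\theta(\mu(1)+1)}{1-\e^{-\omega}}\,\|u\|_\Phi,
\]
because the last step in the proof of Theorem~\ref{thm:main} then works with $c=0$. These gains are not optimal in general. For $\Phi(s)=s^p$ with $1<p<\infty$ we obtain $\sigma(s)=s+s^{2p-1}$, although $s^p$ would do.

The functions in Lemma~\ref{lem:norm} do not depend on $t$, so the lemma can be inserted into any estimate by an Orlicz norm, whatever the behaviour of the semigroup. In particular, it reproves the implication from strong $E_\Phi$-ISS to strong iISS in \cite[Thm.~3.3]{NS}. Exponential stability is used only in the other direction, where strong stability is known not to suffice \cite[Thm.~3.8]{NS}.

\appendix
\section{Orlicz spaces}

A \emph{Young function} is a function $\Phi(s)=\int_0^s\varphi(r)\,dr$, $s\ge0$, where $\varphi\colon[0,\infty)\to[0,\infty)$ is right-continuous, nondecreasing and unbounded, and vanishes exactly at $0$. Such a $\Phi$ is convex and lies in $\calK_\infty$. In particular,
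\begin{equation}\label{eq:convex}
\Phi(\lambda s)\le\lambda\Phi(s),\qquad 0\le\lambda\le1,\quad s\ge0.
\end{equation}
For $0<t<\infty$ and strongly measurable $u\colon(0,t)\to U$, the \emph{Luxemburg norm} is
\[
\|u\|_\Phi=\inf\Bigl\{k>0\Bigm|\int_0^t\Phi\Bigl(\frac{\|u(s)\|_U}{k}\Bigr)\,ds\le1\Bigr\}.
\]
The functions with $\|u\|_\Phi<\infty$, taken modulo null sets, form a Banach space $L_\Phi(0,t;U)$ that contains $L^\infty(0,t;U)$, see \cite{KJF,RR}. The space $E_\Phi(0,t;U)$ is the closure of $L^\infty(0,t;U)$ in $L_\Phi(0,t;U)$, with the norm $\|\cdot\|_\Phi$. Its completeness is needed only for Theorem~\ref{thm:fixed}.

From \eqref{eq:convex} we get $r\le1+\Phi(r)/\Phi(1)$ for all $r\ge0$. Taking $r=\|u(s)\|_U/k$ with $k>\|u\|_\Phi$ and integrating shows that
\begin{equation}\label{eq:embed}
\|u\|_{L^1(0,t;U)}\le\Bigl(t+\frac1{\Phi(1)}\Bigr)\|u\|_\Phi .
\end{equation}

\end{document}
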